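# ONE SINUSOID IDENTIFIES A CHEMOSTAT WITH RATIONAL KINETICS AND ANY NUMBER OF SPECIES

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies what the substrate concentration alone reveals about a microbial community in a chemostat. For distinct species with bounded rational kinetics, every non-constant sinusoidal dilution rate, combined with a constant feed, is shown to be a universal input. An exact substrate record of arbitrarily short duration then determines the number of species, their growth functions and their mortality rates. It also determines their uptake functions and concentrations, up to the choice of biomass units. No bound on the number of species or on the degrees of the kinetics is needed, and there are no exceptional parameters or positive initial states. For Monod kinetics with constant yields, a positive trigonometric polynomial input is universal if and only if it is not constant. When the kinetics are known, these inputs give dead-beat observers for any number of species, including species that can coexist.

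**Keywords:** chemostat, observer design, identifiability, universal inputs, differential algebra.

## 1. Introduction

A basic question in bioprocess monitoring is whether the composition of a mixed culture can be inferred from the nutrient that it consumes. We study this question for the chemostat with $n$ species (see [14]):

$$\dot x_j=(\mu_j(s)-b_j-D(t))x_j,\quad j=1,\dots,n,\qquad \dot s=D(t)(s_{in}(t)-s)-\sum_{j=1}^n g_j(s)x_j. \tag{1.1}$$

The substrate concentration $s$ is measured and the biomass concentrations $x_j$ are not. The inputs are the dilution rate $D\ge0$ and the feed concentration $s_{in}\ge 0$. Two classes of models are considered.

**(H)** The growth functions $\mu_j$ and the uptake functions $g_j$ are real rational functions, bounded on $[0,+\infty)$, zero at $0$ and positive on $(0,+\infty)$. The mortality rates satisfy $b_j\ge0$. The pairs $(\mu_j,b_j)$ are pairwise distinct.

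**(M)** Hypothesis (H) holds with $\mu_j(s)=a_js/(K_j+s)$ and $g_j=\mu_j/Y_j$, where $a_j,K_j,Y_j>0$ are constants.

Class (H) includes Monod kinetics, Haldane kinetics, Hill kinetics with integer exponents, and rational variable yields.

Observers for bioreactors have a long history (see [1,4]), and identifiability from the substrate is known for one Monod species in batch culture [13]. Estimation for several species from the total biomass is studied in [5], finite-time observers under excitation assumptions in [10], and periodic dilution as a test between two types of growth law in [18].

The closest work is that of Karafyllis and Jiang [8], who apply their dead-beat observer [9] to (1.1). They prove strong observability, which means that every input distinguishes all states, in three cases: one species, two distinct Monod species in batch culture, and two species under conditions that exclude coexistence. They also show that a coexistence equilibrium destroys this property. Three or more species and periodic inputs are left for future work.

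General theory does not settle these cases. Inputs that separate all distinguishable states are generic [16,17], and there are related genericity theorems for identification [3,15]. Genericity gives no information about a prescribed sinusoid. The deterministic inputs given in [3] for polynomial equations are non-smooth. Symbolic methods treat one model structure at a time, at generic parameter values [6,19]. For linear plants, the number of frequencies needed for persistent excitation grows with the number of unknowns [2].

For the chemostat, one frequency is enough. We prove the following.

- Under (H), if $D$ and $s_{in}$ are sums of polynomials times sinusoids and $D$ is not constant, then an exact substrate record of any length determines the model and its state, up to biomass units. The number of species is among the unknowns (Theorem 3.1).
- This can fail for a non-constant, positive, analytic and periodic dilution rate (Example 3.4).
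- Under (M), a trigonometric polynomial input with $D\not\equiv0$ and $s_{in}\not\equiv 0$ has the same property if and only if it is not constant (Theorem 3.5).
- With these inputs and known kinetics, the observer of [8] is dead-beat for every $n$. For trigonometric polynomial inputs, it is robust to small measurement errors along trajectories that stay bounded and away from $x=0$ and $s=0$ (Corollary 3.8).

The idea is that a loss of information forces an algebraic relation between the substrate and the biomasses. We examine this relation at $s=\infty$. There the growth functions saturate at real constants, and this is incompatible with the input. The use of valuations to compare a function with its derivative follows the tradition of Rosenlicht [12].

**Notations**

* The imaginary unit is $\mathrm i$, and a prime denotes transposition. Vector inequalities are componentwise.
* We put $h_j=\mu_j-b_j$. Since $b_j=-h_j(0)$, the $h_j$ are pairwise distinct under (H).
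* $\mathcal E$ is the set of real-valued finite sums $\sum_k p_k(t)e^{\mathrm i\omega_kt}$ with distinct real $\omega_k$ and non-zero polynomials $p_k$. The complex span of such a function and its derivatives contains $t^le^{\mathrm i\omega_kt}$ for all $l\le\deg p_k$.
* $\mathcal T\subset\mathcal E$ is the set of trigonometric polynomials, for which all $p_k$ are constant. They need not be periodic.
* $\mathcal M$ is the field of germs of meromorphic functions at $t=0$. A differential subfield is a subfield that contains $\mathbb C$ and is closed under $d/dt$.
* All valuations $\nu$ are trivial on $\mathbb C$. When a valuation is in use, $O(1)$ denotes an element with $\nu\ge0$, and $o(1)$ an element with $\nu>0$.

## 2. Review of Known Results and Technical Lemmas

Replacing $(x_j,g_j)$ by $(cx_j,g_j/c)$ only changes the unit of the $j$th biomass. The following definition asks that this be the only ambiguity.

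**Definition 2.1:** *An input is universal in time $r>0$ for class (H), or for class (M), if the following holds. Take any two models of the class, with $n\ge1$ and $\tilde n\ge1$ species and with positive initial states. If $s=\tilde s$ on $[0,r]$, then $n=\tilde n$ and, after renumbering,*

$$\mu_j=\tilde\mu_j,\qquad b_j=\tilde b_j,\qquad x_j(0)g_j=\tilde x_j(0)\tilde g_j,\qquad j=1,\dots,n.$$

We recall the observer of [8,9], which uses known kinetics. On a window $[\tau,\tau+r]$, define

$$\Phi(t)=\operatorname{diag}\Big(\exp\int_\tau^t(h_j(s)-D)\Big),\qquad \phi(t)=\Phi(t)\,(g_1(s(t)),\dots,g_n(s(t)))', \tag{2.1}$$

$$\psi(t)=\int_\tau^t\phi,\qquad \chi(t)=s(\tau)-s(t)+\int_\tau^tD(s_{in}-s),\qquad Q=\int_\tau^{\tau+r}\psi\psi'.$$

Integration of (1.1) gives $\chi=\psi'x(\tau)$. The matrix $Q$ is positive definite exactly when $\phi_1,\dots,\phi_n$ are linearly independent on the window. For $\tau=0,r,2r,\dots$, the observer is

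$$\dot z_j=(h_j(s)-D)z_j\ \text{ on }[\tau,\tau+r),\qquad z(\tau+r)=\Phi(\tau+r)\,Q^{-1}\int_\tau^{\tau+r}\psi\chi. \tag{2.2}$$

If $Q$ is invertible on every window, then $z(t)=x(t)$ for all $t\ge r$.

The next section relies on four lemmas. Standard facts on valuations can be found in [20, Chapter VI], and those on varieties in [7].

**Lemma 2.2:** *Let $L\subset \mathcal M$ be a differential subfield that is finite over $\mathbb C(f_1,\dots,f_m,u)$, where $f_1,\dots,f_m,u$ are algebraically independent. Let $\nu$ be a valuation of $L$ that is trivial on $\mathbb C(f)$, with $\nu(u)>0$ and $\dot f_j=O(1)$ for all $j$. Then the value group is cyclic, and one of the following holds:*

*(a) $\dot y/y=O(1)$ for all $y\in L\setminus\{0\}$. In this case we call $\nu$ tame.*

*(b) $\nu(\dot y/y)<0$ for all $y\in L\setminus\{0\}$ with $\nu(y)\ne0$.*

**Proof:** On $\mathbb C(f)(u)$, the valuation is a multiple of the $u$-adic one. Let $E$ be an algebraic closure of $\mathbb C(f)$. By the Newton–Puiseux theorem, $L$ embeds over $\mathbb C(f,u)$ in some $E((u^{1/e}))$, in such a way that $\nu/\nu(u)$ is the order in $u$. In particular, the value group is cyclic.

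The derivations $\partial/\partial f_j$ extend to $E$. They act on series coefficientwise, and so do not lower the order. We have

$$\frac d{dt}=\sum_j\dot f_j\frac{\partial}{\partial f_j}+\frac{\dot u}{u}\,u\frac{\partial}{\partial u}$$

on $\mathbb C(f,u)$, and hence on its algebraic extension $L$. Therefore

$$\frac{\dot y}{y}=O(1)+\Big(\frac{\nu(y)}{\nu(u)}+o(1)\Big)\frac{\dot u}{u}.$$

This gives (a) if $\nu(\dot u/u)\ge0$, and (b) otherwise. ◁

**Lemma 2.3:** *Let $E$ be a field with a $\mathbb C$-linear derivation, finite over $\mathbb C(z_1,\dots,z_m)$, $m\ge0$. Suppose that the $z_j$ are algebraically independent and that $\dot z_j=\gamma_jz_j$ with real $\gamma_j$. Then no $y\in E$ satisfies $\dot y=1$. Moreover, if $\dot y=\lambda y$ with $y\in E\setminus\{0\}$ and $\lambda\in\mathbb C$, then $\lambda$ is real.*

**Proof:** Let $d=[E:\mathbb C(z)]$. The derivation extends uniquely to an algebraic closure, so it commutes with conjugation over $\mathbb C(z)$. Taking the trace in the first case and the norm in the second, we obtain a non-zero $y_1\in\mathbb C(z)$ with $\dot y_1=d$ or $\dot y_1=d\lambda y_1$, respectively.

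Expand $y_1$ in $\mathbb C((z_1))\cdots((z_m))$. The derivation multiplies each monomial $z^\alpha$ by the real number $\sum_j\alpha_j\gamma_j$. Thus $\dot y_1$ has zero constant term, which excludes the first case. In the second case $d\lambda$ must be real. ◁

We call a square matrix $A(\cdot)$ of real rational functions *admissible* if $A(\infty)$ is finite and diagonalizable over $\mathbb R$. An example is $\operatorname{diag}(h_1,\dots,h_n)$. The next lemma is the main tool.

**Lemma 2.4:** *Let $A$ be admissible, let $s\in\mathcal M$ be non-constant, and let $\xi\in\mathcal M^N$ satisfy $\dot\xi=A(s)\xi$. Suppose that $s$ is algebraic over $\mathbb C(\xi)$. Then $F=\mathbb C(s,\xi)$ is a differential subfield.*

*Let $L$ be obtained from $F$ by adjoining finitely many functions, each equal to $t$ or to some $e^{\mathrm i\omega t}$ with real $\omega$. Then $L$ has an integer-valued valuation $\nu$ with $\nu(s)<0$ for which one of the following holds:*

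*(a) The valuation is tame, and every $y\in L$ that is algebraic over $F$ has two properties. If $y=O(1)$, then $\dot y\ne1$. If $\nu(y)=0$ and $\dot y/y=\lambda+o(1)$ with $\lambda\in\mathbb C$, then $\lambda$ is real.*

*(b) Alternative (b) of Lemma 2.2 holds, and all $\xi_j$ are $O(1)$.*

**Proof:** Differentiating the minimal equation of $s$ over $\mathbb C(\xi)$ gives $\dot s\in F$. Thus $F$ and $L$ are differential subfields. After a constant linear change of $\xi$, we may assume that $A(\infty)=\operatorname{diag}(c_1,\dots,c_N)$ with real $c_j$. Put $\xi_0=1$, $c_0=0$ and $u=1/s$.

Let $V\subset\mathbb P^N\times\mathbb P^1$ be the Zariski closure of the curve $t\mapsto([\xi_0:\dots:\xi_N],s)$. It is irreducible and has function field $F$. Let $d=\dim V$. The projection $V\to\mathbb P^1$ is non-constant and $V$ is projective, so the projection is onto. Let $Z$ be an irreducible component of the fibre over $\infty$. Then $\dim Z=d-1$.

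Choose $l$ such that the $l$th homogeneous coordinate does not vanish identically on $Z$, and put $\eta_j=\xi_j/\xi_l$. Since $Z\subset\mathbb P^N\times\{\infty\}$, the restrictions of the $\eta_j$ generate the function field of $Z$. Select among the $\eta_j$ elements $f_1,\dots,f_{d-1}$ whose restrictions to $Z$ are algebraically independent.

By Chevalley's extension theorem, some valuation ring of $F$ dominates the local ring of $V$ along $Z$. Its valuation $\nu$ satisfies $\eta_j=O(1)$ and $\nu(u)>0$, and it is trivial on $\mathbb C(f)$. Hence $u$ is transcendental over $\mathbb C(f)$, and $F$ is finite over $\mathbb C(f,u)$. From $A(s)=A(\infty)+o(1)$ we get

$$\dot\xi_l/\xi_l=c_l+o(1),\qquad \dot\eta_j=(c_j-c_l)\eta_j+o(1). \tag{2.3}$$

Select a transcendence basis $\theta_1,\dots,\theta_k$ of $L$ over $F$ among the adjoined functions. Extend $\nu$ to $F(\theta_1,\dots,\theta_k)$ by assigning to a polynomial the least value of its coefficients. Then extend it in any way to $L$. The result is trivial on $\mathbb C(f,\theta_1,\dots,\theta_k)$, and all these generators have derivatives that are $O(1)$. Thus Lemma 2.2 applies, and we normalize the value group to be $\mathbb Z$.

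In case (b) of Lemma 2.2, (2.3) gives $\nu(\xi_l)=0$. Hence $\xi_j=\xi_l\eta_j=O(1)$.

In case (a), let $y\in L$ be algebraic over $F$. Then $F(y)$ is a differential field, finite over $\mathbb C(f,u)$. By tameness, differentiation preserves its valuation ring and the maximal ideal, and so induces a derivation of its residue field. This residue field is finite over the field generated by the residues of $f_1,\dots,f_{d-1}$. By (2.3), Lemma 2.3 applies to it, and gives both properties of $y$. ◁

**Lemma 2.5:** *Let $\dot\xi=A(s)\xi$ in $\mathcal M$, with $A$ rational and $s$ transcendental over $\mathbb C(\xi)$. Let $c$ be a vector of rational functions with $c(s)'\xi=0$. Then*

$$c(\sigma_0)'A(\sigma_1)\cdots A(\sigma_k)\,\xi=0 \tag{2.4}$$

*for all $k\ge0$ and all numbers $\sigma_0,\dots,\sigma_k$ that are not poles of $A$ or $c$. If $A$ is diagonal with pairwise distinct entries and all $\xi_j\neq0$, then $c=0$.*

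**Proof:** The rational function $c(\cdot)'\xi$ has coefficients in $\mathbb C(\xi)$ and vanishes at the transcendental element $s$. Hence it is zero, which proves (2.4) for $k=0$. Differentiating $c(\sigma_0)'\xi=0$ gives $c(\sigma_0)'A(s)\xi=0$. This is a relation of the original type, so (2.4) follows by induction.

In the diagonal case, take $\sigma_1=\dots=\sigma_k$ at a point where the diagonal entries are distinct. The Vandermonde determinant gives $c_j(\sigma_0)\xi_j=0$ for all $j$. ◁

## 3. Universal Inputs for the Chemostat

### 3.A. Varying dilution rate

**Theorem 3.1:** *Let $r>0$ and let $D,s_{in}\in\mathcal E$ be non-negative on $[0,r]$. If $D$ is not constant, then $(D,s_{in})$ is universal in time $r$ for class (H).*

The theorem covers $D=D_0+\varepsilon\sin\omega t$ for all $0<\varepsilon\le D_0$ and $\omega\ne0$. It also covers the ramp $D=D_0+\varepsilon t$. It is a consequence of the following transcendence property.

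**Proposition 3.2:** *Let $D,s_{in}\in\mathcal E$ with $D$ not constant, and put $w=\exp\int_0^tD$. Let $A$ be admissible and let $G$ be a vector of rational functions that is finite at $\infty$. Let $s,\xi$ be holomorphic germs at $0$ such that $s(0)$ is not a pole of $A$ or $G$, and*

$$\dot\xi=A(s)\xi,\qquad \dot s=D(s_{in}-s)-\frac{G(s)'\xi}{w},\qquad G(s)'\xi\not\equiv0. \tag{3.1}$$

*Then $s$ is transcendental over $\mathbb C(\xi)$.*

**Proof:** Equation (3.1) gives

$$w=\frac{G(s)'\xi}{D(s_{in}-s)-\dot s}. \tag{3.2}$$

If $s$ were constant, the zero-free entire function $w$ would be a quotient of exponential polynomials. It would then have order at most one, and Hadamard's factorization theorem would make $D=\dot w/w$ constant. Thus $s$ is not constant.

Suppose that $s$ is algebraic over $\mathbb C(\xi)$, and put $F=\mathbb C(s,\xi)$. Let $L$ be obtained from $F$ by adjoining $t$ and all the functions $e^{\mathrm i\omega t}$ that occur in $D$ or $s_{in}$. By (3.2), $w\in L$.

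If $D$ contains a non-zero frequency $\omega$, put $\theta=e^{\mathrm i\omega t}$. Since $D$ is real, both $\theta$ and $1/\theta$ lie in the span of $D$ and its derivatives. Otherwise $D$ is a non-constant polynomial, and we put $\theta=t$, which again lies in this span.

For a tame valuation of $L$, the function $D=\dot w/w$ and all its derivatives are $O(1)$. Consequently,

$$\text{every tame valuation of }L\text{ has }\nu(\theta)\ge0,\text{ with equality if }\theta=e^{\mathrm i\omega t}. \tag{3.3}$$

We claim that $\theta$ is algebraic over $F$. If it is not, complete it to a transcendence basis $\theta,\theta_2,\dots,\theta_k$ of $L$ over $F$, using the adjoined functions. Then $F_1=F(\theta_2,\dots,\theta_k)$ is a differential field. Extend the $(1/\theta)$-adic valuation of $F_1(\theta)$ to $L$. Apply Lemma 2.2 with $u=1/\theta$ and with $f$ a transcendence basis of $F_1$ over $\mathbb C$. The quotient $\dot u/u$ equals $-\mathrm i\omega$ or $-u$, so the valuation is tame. But $\nu(\theta)<0$, contrary to (3.3). This proves the claim.

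Now take the valuation of $L$ provided by Lemma 2.4. Its alternative (a), applied to $y=\theta$, contradicts (3.3). Hence alternative (b) holds.

Each adjoined exponential has a constant logarithmic derivative, so it has value zero. Also $\nu(t)\ge0$, because $\nu(t)<0$ would give $\nu(\dot t/t)>0$. Therefore $D$ and $s_{in}$ are $O(1)$. Since $\dot w/w=D$, it follows that $\nu(w)=0$. Finally, $G(s)$ and $\xi$ are $O(1)$.

Dividing the second equation of (3.1) by $s$, we find that $\dot s/s=O(1)$. This contradicts (b), because $\nu(s)<0$. ◁

**Proof of Theorem 3.1:** Consider two models with the same output $s$ on $[0,r]$. Their solutions are analytic, so the outputs have the same germ at $0$. Let $h_1,\dots,h_N$ be the distinct functions $\mu-b$ that occur in either model. Put $A=\operatorname{diag}(h_j)$ and $\xi_j=\exp\int_0^th_j(s)$.

If the first model contains a species with net growth function $h_j$, let $G_j$ be its uptake function multiplied by its initial biomass. Otherwise let $G_j=0$. Define $\tilde G_j$ in the same way for the second model.

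Then (3.1) holds both with $G$ and with $\tilde G$, so $(G(s)-\tilde G(s))'\xi=0$. Proposition 3.2 and Lemma 2.5 give $G=\tilde G$. Since $h_j$ determines $\mu_j$ and $b_j$, this is the required conclusion. ◁

**Remark 3.3:** The argument allows exchange between populations, as in models of mutation or dormancy. Consider two systems of the form

$$\dot x=(A(s)-DI)x,\qquad \dot s=D(s_{in}-s)-g(s)'x,$$

of any dimensions. Assume for each that $A$ is admissible, that $A$ and $g$ are rational and bounded on $[0,+\infty)$, and that $s(0)>0$ and $g(s(0))'x(0)\ne0$. If their outputs agree on $[0,r]$ for one input of Theorem 3.1, then, from the same initial states, they agree for every input, as long as $s$ remains non-negative.

To see this, apply Proposition 3.2 and Lemma 2.5 to $\xi=(wx,w\tilde x)$, with the block diagonal matrix and $c=(g,-\tilde g)$. By (2.4) at $t=0$ and the Peano–Baker series, the two total uptake rates coincide along every substrate path. Uniqueness of solutions completes the argument.

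The next example shows that being periodic and non-constant is not enough.

**Example 3.4:** Let $\gamma=\sqrt5/2$. Consider the three species of class (H) given by

$$\mu_j(s)=\frac{j\sqrt5\,s^2}{1+s^2},\quad b_j=(j-1)\gamma,\quad g_1=g_3=\mu_1,\quad g_2=\frac{s^2+10s+1}{2(1+s^2)}\,\mu_1 .$$

Put

$$s=\frac{2+\cos t}{2-\cos t},\qquad E=\frac{\sqrt5+\sin t}{\sqrt5-\sin t},\qquad X_j=e^{\gamma t}E^j.$$

Direct calculation gives

$$\frac{\dot E}{E}=\frac{2\sqrt5\cos t}{4+\cos^2t}=\mu_1(s)-\gamma,\qquad E+\frac1E=\frac{12-2\cos^2t}{4+\cos^2t}=\frac{g_2(s)}{\mu_1(s)}.$$

Hence $\dot X_j=h_j(s)X_j$ and $g_1(s)X_1+g_3(s)X_3=g_2(s)X_2$. For a constant $s_{in}>3$, define

$$Z=\int_{-\infty}^t\sum_jg_j(s)X_j,\qquad w=\frac{Z}{s_{in}-s},\qquad D=\frac{\dot w}{w}=\frac{\dot Z}{Z}+\frac{\dot s}{s_{in}-s}.$$

The function $D$ is analytic and $2\pi$-periodic. It is positive for large $s_{in}$, and it is constant for at most one value of $s_{in}$. For every $|\varepsilon|<1$, the vector

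$$x=w^{-1}\big((1+\varepsilon)X_1,\ (1-\varepsilon)X_2,\ (1+\varepsilon)X_3\big)'$$

solves (1.1) with the same output $s$. Thus the state cannot be recovered, even with known kinetics. By Theorem 3.1, such a non-constant $D$ has infinitely many harmonics. It fails although every single sinusoid succeeds. ◁

### 3.B. Constant dilution rate

**Theorem 3.5:** *Let $r>0$ and let $D,s_{in}\in\mathcal T$ be non-negative on $\mathbb R$, with $D\not\equiv0$ and $s_{in}\not\equiv 0$.*

*(i) The input is universal in time $r$ for class (M) if and only if $D$ or $s_{in}$ is not constant.*

*(ii) If $s_{in}$ is not periodic, then the input is universal in time $r$ for class (H).*

In view of Theorem 3.1, the main case is that of a constant $D>0$ and a non-constant $s_{in}$. We assume this in Lemma 3.6 and Proposition 3.7. Put

$$p(t)=D\int_{-\infty}^te^{-D(t-\tau)}s_{in}(\tau)\,d\tau.$$

This function belongs to $\mathcal T$, is positive on $\mathbb R$, and has the same frequencies as $s_{in}$. The difference $q=s-p$ satisfies

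$$\dot q=-Dq-\sum_jg_j(s)x_j,\qquad \dot x_j=(h_j(s)-D)x_j. \tag{3.4}$$

We also put $\xi_j=\exp\int_0^t(h_j(s)-D)$. Then $x_j=x_j(0)\xi_j$, and the functions in (2.1) with $\tau=0$ are $\phi_j=g_j(s)\xi_j$.

**Lemma 3.6:** *Assume (H), $s(0)\ge0$ and $x(0)\ge0$. Suppose that $s$ is algebraic over $\mathbb C(\xi)$. Then $s_{in}$ is periodic, with some least period $T$. Moreover, for one choice of sign in $\omega=\pm2\pi/T$, the field $F=\mathbb C(s,\xi)$ contains $v=e^{\mathrm i\omega t}$ and has a valuation with*

$$\nu(v)<0,\qquad q=O(1),\qquad x_j=O(1)\quad(j=1,\dots,n).$$

**Proof:** The function $s$ is not constant, since otherwise (1.1) would make $s_{in}$ a linear combination of real exponentials. Apply Lemma 2.4 with $L=F$. By (1.1), $s_{in}\in F$. Hence $F$ contains all exponentials that occur in $s_{in}$.

In case (b) these exponentials have value zero, and (1.1) gives $\dot s/s=O(1)$. This is impossible, so case (a) holds.

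Let $v=e^{\mathrm i\omega t}\in F$ with $\omega\ne0$. By (a), $\nu(v)\ne0$. For $y\in F\setminus\{0\}$, the element $y^{\nu(v)}v^{-\nu(y)}$ has value zero. Applying (a) to it, we find that

$$\dot y/y=\lambda+o(1),\ \lambda\in\mathbb C\quad\Longrightarrow\quad \nu(y)=\nu(v)\operatorname{Im}\lambda/\omega. \tag{3.5}$$

In particular, all frequencies of $s_{in}$ are rational multiples of $\omega$, so $s_{in}$ is periodic. Its frequencies generate the group $(2\pi/T)\mathbb Z$. We may therefore take $\omega=\pm2\pi/T$, with the sign chosen so that $\nu(v)<0$.

Since $h_j(\infty)$ is real, (3.5) gives $\nu(\xi_j)=0$. Thus $x_j=O(1)$. If $\nu(q)<0$, then (3.4) gives $\dot q/q=-D+o(1)$, contrary to (3.5). ◁

**Proposition 3.7:** *Assume (M), and let $s_{in}$ be periodic. For every solution with $s(0)\ge0$ and $x(0)\ge0$, the functions $\phi_1,\dots,\phi_n$ are linearly independent. This includes the functions that belong to absent species.*

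**Proof:** Put $c_j=a_j-b_j$. Call a holomorphic germ $s$ that avoids the values $-K_j$ *singular* if the functions

$$\varphi_j=\frac{s}{K_j+s}\exp\int h_j(s)\,dt,\qquad h_j(s)=c_j-\frac{a_jK_j}{K_j+s}, \tag{3.6}$$

are linearly dependent. They differ from the $\phi_j$ by non-zero constants and a common factor. Their Wronskian, divided by the exponential factors, is a polynomial $W$ in $s$, its derivatives and the functions $1/(K_j+s)$. The germ $s$ is singular if and only if $W\equiv0$.

Suppose that the output of the given solution is singular. We first show that $p$ is not singular, and then deform the solution until a contradiction appears.

<u>Step 1:</u> *The function $p$ is not singular.*

Otherwise, take a linear relation among the functions (3.6), with $s=p$, that has the fewest terms. It involves at least two indices $j\ne l$. Continuation along a loop in the cylinder $\mathbb C/T\mathbb Z$, avoiding the roots of all $p+K_k$, multiplies $\varphi_j$ by $\exp\oint h_j(p)\,dt$. By minimality, $\varphi_j$ and $\varphi_l$ have the same multiplier for every loop.

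Horizontal loops with $\operatorname{Im}t\to+\infty$ give $e^{c_jT}=e^{c_lT}$, so $c_j=c_l$.

Next take small positively oriented loops around the roots of $p+K_j$ in the upper half of the cylinder. By the residue theorem, the product of the multipliers of $\varphi_j$ is $e^{-a_jK_jJ}$, where

$$J=\int_0^T\frac{dt}{K_j+p(t)}>0.$$

The corresponding product for $\varphi_l$ is $1$ if $K_l\ne K_j$, and $e^{-a_lK_jJ}$ if $K_l=K_j$. Hence $K_l=K_j$ and $a_l=a_j$, and then $b_l=b_j$. This contradicts (H).

<u>Step 2:</u> *We may assume that $x_j\equiv0$ whenever $c_j\le D$.*

The quantity $Z=s+\sum_jx_j/Y_j$ satisfies $\dot Z\le D(s_{in}-Z)$, so the solution is bounded for $t\ge0$. Consequently $x_j\to0$ whenever $c_j\le D$. Replace the initial state by a limit point of the states at the times $kT$, $k\to+\infty$. The identity $W\equiv0$ passes to the limit.

<u>Step 3:</u> *There are singular complex solutions with arbitrarily large forcing.*

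By Lemma 2.5, $s$ is algebraic over $\mathbb C(\xi)$, so Lemma 3.6 applies. Write $p=P(v)$, where $P$ is a Laurent polynomial with highest term $\kappa v^m$. Since $p$ is real and non-constant, $m\ge1$.

Equations (3.4), together with $\dot v=\mathrm i\omega v$ and $s=P(v)+q$, form an autonomous holomorphic system in $(v,q,x)$. Its domain is given by $v\ne0$ and $s\ne-K_j$ for all $j$. Let $\Sigma$ be the set of states whose output is singular. This set is the common zero set of $W$ and its successive derivatives along the system. These are polynomials in $v^{\pm1}$, $q$, $x$ and the $1/(K_j+s)$. Thus $\Sigma$ is closed in the domain and invariant under the flow.

Let $\Gamma\subset\mathbb C^{n+2}$ be the Zariski closure of the curve $t\mapsto(1/v,q,x)$. Every point of $\Gamma$ that corresponds to a state in the domain gives a point of $\Sigma$. The valuation of Lemma 3.6 is non-negative on the coordinate ring of $\Gamma$ and positive on $1/v$. Hence $1/v$ is not invertible in this ring, and so it has a zero on $\Gamma$.

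Since $\Gamma$ is irreducible, its subset $\{1/v\ne0\}$ is dense in the Euclidean topology. We obtain points $(v_k,q_k,x^{(k)})\in\Sigma$ such that $|v_k|\to\infty$, the sequences $q_k$ and $x^{(k)}$ are bounded, and $x^{(k)}_j=0$ whenever $c_j\le D$.

Put $M_k=|\kappa||v_k|^m$, and follow these solutions for real $t\le0$. Along them $|v|$ is constant. For large $k$, we have $|s|\ge M_k/4$ as long as $|q|\le M_k/2$. During that time

$$|x(t)|\le e^{\gamma t}|x^{(k)}|, \tag{3.7}$$

with $\gamma>0$ independent of $k$, because $h_j(s)-D$ is close to $c_j-D>0$ for every species present.

Suppose that, for one such $k$, we have $|q|<M_k/2$ for all $t\le0$. Then

$$q(t)=-\int_{-\infty}^te^{-D(t-\tau)}\sum_jg_j(s)x_j\,d\tau\ \longrightarrow\ 0\qquad(t\to-\infty).$$

The states at the times $-T,-2T,\dots$ converge to $(v_k,0,0)$, which therefore lies in $\Sigma$. Its output is a complex time shift of $p$. Then $W$ vanishes identically along $p$, contrary to Step 1.

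Hence, for every large $k$, the backward solution reaches $|q|=M_k/2$. Move the time origin to the first such instant, and denote the output by $s_k$. By (3.7), the biomasses at this instant are bounded uniformly in $k$. After division of the $q$-equation in (3.4) by $M_k$, the uptake term tends to zero. Along a subsequence, therefore,

$$\frac{s_k(t)}{M_k}\to S(t)=\alpha e^{\mathrm im\omega t}+\beta e^{-Dt},\qquad |\alpha|=1,\quad|\beta|=\tfrac12, \tag{3.8}$$

uniformly on a small closed disc about $0$ on which $S\ne0$. Every $s_k$ is singular.

<u>Step 4:</u> *The limit satisfies a polynomial relation.*

Put $\varepsilon_k=1/M_k$, $U_k=M_k/s_k$ and $I_{k,l}=\int_0^tU_k^l$. Along $s_k$, the functions (3.6) are

$$\varphi_j=\Psi_j(t,\varepsilon_kU_k,\varepsilon_kI_{k,1},\varepsilon_k^2I_{k,2},\dots),\qquad \Psi_j(t,y_0,y_1,\dots)=\frac{\exp\big(c_jt+a_j\sum_{l\ge1}(-K_j)^ly_l\big)}{1+K_jy_0}.$$

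Regard the $\Psi_j$ as formal series in $y$, giving weight $1$ to $y_0$ and weight $l$ to $y_l$ for $l\ge1$. They are linearly independent over $\mathbb C$. Indeed, setting all variables except $t,y_1,y_2$ to zero leaves exponentials with the distinct exponent vectors $(c_j,-a_jK_j,a_jK_j^2)$. Hence, for some $R\ge1$, their truncations $\Psi_j^R$ to weights at most $R$ are linearly independent.

Let $\zeta^{(k)}$ be a unit vector of coefficients of a linear relation along $s_k$, and define

$$H_k(t,y)=\sum_j\zeta_j^{(k)}\Psi_j^R(t,\varepsilon_ky_0,\varepsilon_ky_1,\dots,\varepsilon_k^Ry_R).$$

These functions lie in the finite-dimensional space spanned by the products of the $e^{c_jt}$ with monomials of weight at most $R$. In this space, the independence of the $\Psi_j^R$ gives $\|H_k\|\ge C_1\varepsilon_k^R$ with $C_1>0$. The $U_k$ are uniformly bounded, so the linear relation and Taylor's formula in $\varepsilon_k$ give

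$$|H_k(t,U_k,I_{k,1},\dots,I_{k,R})|\le C_2\varepsilon_k^{R+1}$$

on the disc. A subsequence of $H_k/\|H_k\|$ converges to some $H\neq0$. By (3.8),

$$H(t,U,I_1,\dots,I_R)\equiv0,\qquad U=1/S,\quad I_l=\int_0^tU^l. \tag{3.9}$$

<u>Step 5:</u> *Relation (3.9) is impossible.*

This step is a case of Ostrowski's theorem on integrals [11], which we verify directly. Put $\lambda=D+\mathrm im\omega$ and $\delta=2\pi\mathrm i/\lambda$. The zeros of $S$ are the points $t_0+k\delta$, $k\in\mathbb Z$, for some $t_0$. Moreover $S(t+\delta)=\rho S(t)$, where $\rho=e^{-D\delta}$ satisfies $|\rho|\ne1$.

In the local coordinate $z=e^{\lambda(t-t_0)}$, the form $U^l\,dt$ is a non-zero multiple of $z^{lD/\lambda-1}(1-z)^{-l}dz$. Its residue $r_l$ at $t_0$ is thus a non-zero multiple of $\binom{lD/\lambda-1}{l-1}$. Since $D/\lambda$ is not real, $r_l\ne0$. The residue at $t_0+k\delta$ is $\rho^{-kl}r_l$. By the Vandermonde determinant, the vectors

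$$2\pi\mathrm i\,(\rho^{-k}r_1,\dots,\rho^{-kR}r_R),\qquad k=0,\dots,R-1,$$

form a basis of $\mathbb C^R$.

Continuation along loops adds arbitrary integer combinations of these vectors to $(I_1,\dots,I_R)$, and leaves $t$ and $U$ unchanged. A polynomial that vanishes on a translate of the integer span of a basis is zero. Therefore $H(t,U(t),y_1,\dots,y_R)=0$ for all $y_1,\dots,y_R$.

Since $H\ne0$, the function $U$ is algebraic over $\mathbb C(e^{c_1t},\dots,e^{c_nt})$. By (3.8), $e^{\mathrm im\omega t}$ is then algebraic over a field generated by finitely many real exponentials. This contradicts Lemma 2.3, applied with a transcendence basis chosen among these exponentials. ◁

**Proof of Theorem 3.5:** If $D$ is not constant, apply Theorem 3.1. From now on, let $D>0$ be constant.

If $s_{in}$ is not periodic, Lemma 3.6 shows that $s$ is transcendental over $\mathbb C(\xi)$. This remains true when species with other net growth functions are added with zero biomass. The proof of Theorem 3.1 then applies and gives (ii).

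Let $s_{in}$ be periodic and not constant, and let two models of class (M) have the same output. Merge their lists of triples $(a_j,K_j,b_j)$, giving zero biomass to missing species. Subtracting the two substrate equations gives

$$\sum_j\Big(\frac{x_j(0)}{Y_j}-\frac{\tilde x_j(0)}{\tilde Y_j}\Big)\mu_j(s)\xi_j=0 .$$

By Proposition 3.7, all coefficients vanish. Hence the input is universal for (M).

Finally, let both inputs be positive constants, and fix $s^*\in(0,s_{in})$. Every Monod species with $\mu(s^*)-b=D$ has a positive equilibrium with output $s\equiv s^*$. There are infinitely many such species, so the input is not universal. ◁

### 3.C. Dead-beat observers for arbitrary $n$

**Corollary 3.8:** *Consider (1.1) with known kinetics. Let the input be non-negative on $[0,+\infty)$ and universal for the class of the model by Theorem 3.1 or Theorem 3.5. Let $r>0$ be arbitrary.*

*(i) For every initial state with $s(0)>0$, $x(0)\ge0$ and $x(0)\ne0$, the observer (2.2) is well defined, and $z(t)=x(t)$ for all $t\ge r$.*

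*(ii) Suppose also that $D,s_{in}\in\mathcal T$. Let $B$ be a compact subset of $\{(x,s):x\ge0,\ x\ne0,\ s>0\}$. There are constants $\lambda,\varepsilon,C>0$ such that, along every solution that remains in $B$, we have $Q\ge\lambda I$ on every window. If (2.2) is driven by $s+e$, where $e$ is measurable and $|e|\le\varepsilon$, then*

$$|z(t)-x(t)|\le C\sup_{\max(0,t-2r)\le\tau\le t}|e(\tau)|,\qquad t\ge r. \tag{3.10}$$

**Proof:** The assumptions are invariant under forward time shifts, and the total uptake rate is positive. The functions $\phi_j$ are analytic. Their linear independence on every window follows from Lemma 2.5 together with Proposition 3.2 or Lemma 3.6, or else from Proposition 3.7. This proves (i).

The closure of the set of shifts of a trigonometric polynomial input is compact. Its elements are non-negative and have the same frequencies and amplitudes, so (i) applies to each of them. The matrix $Q$ depends continuously on the input and on the state at the start of the window. Compactness gives $\lambda$.

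An error $e$ changes $\Phi$, $\psi$, $\chi$ and $Q$ by at most a fixed multiple of $\sup|e|$ over the window. For small $\varepsilon$, the perturbed $Q$ is at least $\lambda I/2$. The error at each reset is therefore bounded by a fixed multiple of the same supremum. Between resets, $z-x$ satisfies a linear equation with bounded coefficients and a forcing term bounded by a multiple of $|e|$. Gronwall's inequality on an interval of length $r$ gives (3.10). ◁

**Remark 3.9:** Coexistence equilibria are allowed in Corollary 3.8. This is consistent with Proposition 3.3 of [8], where observability is lost under a constant input. Also, once $z(r)=x(r)$, the differential equation in (2.2) preserves this equality under every later input, without further resets. With exact measurements, any state feedback can therefore be implemented from the substrate alone, after an arbitrarily short and weak probing phase.

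## 4. Concluding Remarks

For distinct species with bounded rational kinetics, a sinusoid or a ramp in the dilution rate makes an exact substrate record determine the whole community, up to biomass units. The input can be chosen without knowing the kinetics or the number of species. For Monod kinetics with constant yields and a constant positive dilution rate, a sinusoid in the feed does the same. For these classes of models and inputs, this answers the questions on larger communities and periodic operation raised in [8].

The identification theorems are uniqueness statements for exact data. The constants in Corollary 3.8 come from compactness, and they should be expected to deteriorate for short windows, weak excitation or similar species. Estimating them, and choosing the frequency accordingly, is a natural next problem. Two further cases are not treated here: a constant dilution rate with a periodic feed for the full class (H), and several limiting substrates.
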